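# A SHORT PROOF OF A CORRECTED MULTIPLIER RULE IN PSEUDOCONVEX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rodríguez-Marín and Alonso stated a Lagrange multiplier rule at a weak minimizer $(x_0,y_0)$ for $K$-pseudoconvex, generalized $K$-convexlike multifunctions, with ordering cones of nonempty interior. As printed, the rule is true when $y_0=0$, but it admits a counterexample for every nonzero $y_0\in\mathbb R^2$. We prove it for arbitrary $y_0$ when convexlikeness is required of the multifunction translated to the reference point, which is what the original argument uses. The proof consists of one identity and one separation. It needs no closedness or asymptotic compactness assumption on the cone generated by the domain.

**Key words:** set-valued optimization, multiplier rule, contingent epiderivative, generalized convexity.

**MSC:** 49K27

## 1. INTRODUCTION AND NOTATION

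Multiplier rules for set-valued problems go back to Corley (1987, 1988), among others. Götz and Jahn (2000) obtained a rule for convex data in terms of the contingent epiderivative of Jahn and Rauh (1997). The paper of Rodríguez-Marín and Alonso, cited below as [RA], proposes an extension to nonconvex data as its Theorem 3.4.

We keep the following assumptions throughout. $X,Y,Z$ are real normed spaces, and $K_Y\subset Y$, $K_Z\subset Z$ are pointed convex cones that contain the origin and have nonempty interior. The maps $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values on a nonempty set $M\subset X$. The problem is

$$\min F(x)\quad\text{subject to}\quad G(x)\cap(-K_Z)\ne\emptyset,\quad x\in M.\tag{1}$$

We fix $x_0\in M$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-K_Z)$, and write

$$E=Y\times Z,\qquad K=K_Y\times K_Z,\qquad H=F\times G,\qquad w_0=(y_0,z_0),\qquad a=(0,z_0).$$

Note that $a\in-K$.

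Our purpose is a short proof of the rule in [RA]. One correction is unavoidable, because **the rule is false as printed**. It assumes that $H$ is generalized $K$-convexlike, whereas part b) of the proof of [RA, Proposition 3.3] uses this property for $H-w_0$. The property is not invariant under translation. We prove the full conclusion under the translated hypothesis, and also under the printed hypothesis when $y_0=0$. Example 3.5 shows that the restriction $y_0=0$ cannot be removed from the latter statement.

The argument in [RA] first proves, by compactness, that a cone built from the values of the epiderivative is closed. It deduces that this cone is convex, separates a translate of it from $-\operatorname{int}K$, and then recovers the properties of the multipliers one by one. We separate instead a cone built from the values of $H$, with the line $\mathbb Ra$ added. Its convexity follows at once from the hypothesis, and the properties of the multipliers can be read off from its definition.

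Two of our ingredients are known. Testing minimality along a tangent sequence is the method of Götz and Jahn (2000), also followed in [RA]; see Xiao (2019) for an exposition. Separation in the image space underlies the theorems of the alternative of Yang, Yang and Chen (2000) and Yang, Li and Wang (2001); see also Schrage (2016). That approach already settles one case of our result (Remark 3.4). We have not been able to compare with the later paper of Alonso and Rodríguez-Marín (2008).

Section 2 introduces the cone to be separated. Section 3 contains the multiplier rule and the counterexample.

**Definition 1.1.** The pair $(x_0,y_0)$ is a *weak minimizer* of (1) if no feasible $x$ satisfies $F(x)\cap(y_0-\operatorname{int}K_Y)\neq\emptyset$.

Definition 1.1 of [RA] asks this of every $x\in M$, although the proof there uses only feasible points. Our theorems and our counterexample are valid under either reading.

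For $A\subset E$ put $\operatorname{cone}(A)=\{\lambda e:\lambda\ge0,\ e\in A\}$. The dual cone $K_Y^*$ consists of the continuous linear functionals that are nonnegative on $K_Y$, and likewise for $K_Z^*$. We also put

$$H(M)=\bigcup_{x\in M}H(x),\qquad \operatorname{epi}(H)=\{(x,e):x\in M,\ e\in H(x)+K\}.$$

The *contingent cone* $T=T(\operatorname{epi}(H);(x_0,w_0))$ is the set of pairs $(d,e)$ for which there are positive $t_n\to0$ and $(d_n,e_n)\to(d,e)$ with $(x_0,w_0)+t_n(d_n,e_n)\in\operatorname{epi}(H)$. It is a cone containing the origin.

**Definition 1.2.** For $w\in E$, the map $H-w$ is *generalized $K$-convexlike* if $\operatorname{cone}(H(M)-w)+K$ is convex.

## 2. K-PSEUDOCONVEXITY AND A CONE IN THE IMAGE SPACE

The next two notions are those of [RA], adapted there from Jahn and Rauh (1997) and from Aubin and Frankowska (1990).

**Definition 2.1.** The *contingent epiderivative* $DH(x_0,w_0)$, when it exists, is the single-valued map, defined on the projection of $T$ into $X$, whose epigraph is $T$.

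**Definition 2.2.** $H$ is *$K$-pseudoconvex* at $(x_0,w_0)$ if $\operatorname{epi}(H)\subset(x_0,w_0)+T$.

We shall work with the cone

$$C=\operatorname{cone}(H(M)-w_0)+K+\mathbb Ra.$$

If $(d,e)\in T$, the definition of $T$ provides positive $t_n\to0$ and $e_n\to e$ with

$$w_0+t_ne_n\in H(M)+K.\tag{2}$$

In particular $e_n\in C$, so that

$$(d,e)\in T\ \Longrightarrow\ e\in\operatorname{cl}C.\tag{3}$$

**Proposition 2.3.** *If $H-(y_0,\theta z_0)$ is generalized $K$-convexlike for some $\theta\in\mathbb R$, then $C$ is convex.*

**Proof.** The points $w_0$ and $(y_0,\theta z_0)$ differ by a multiple of $a$. Hence

$$C=\big[\operatorname{cone}(H(M)-(y_0,\theta z_0))+K\big]+\mathbb Ra,$$

which is a sum of two convex sets. □

## 3. MULTIPLIERS AT A WEAK MINIMIZER

Besides weak minimality, Theorem 3.4 of [RA] has the following hypotheses.

- **(A1)** $H$ is $K$-pseudoconvex at $(x_0,w_0)$.
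- **(A2)** $H$ is generalized $K$-convexlike.
- **(A3)** $DH(x_0,w_0)$ exists.
- **(A4)** $L=\operatorname{cone}(M-x_0)$ is closed and asymptotically compact, and $(L\times\{0\})\cap T=\{(0,0)\}$.

For a cone, asymptotic compactness means that its intersection with a ball about the origin is relatively compact. The conclusion of that theorem is:

- **(R)** There is $(u,v)\in K_Y^*\times K_Z^*$, $(u,v)\ne(0,0)$, such that $v(z_0)=0$ and $u(y)+v(z)\ge0$ whenever $(y,z)=DH(x_0,w_0)(x-x_0)$ with $x\in M$.

We first prove a version that does not mention the epiderivative. The only outside result needed is the Hahn–Banach theorem in this form: if a closed convex cone in a normed space is not the whole space, then some nonzero continuous linear functional is nonnegative on it.

**Theorem 3.1.** *Let $(x_0,y_0)$ be a weak minimizer of (1). Assume that $H$ is $K$-pseudoconvex at $(x_0,w_0)$ and that $\operatorname{cl}C$ is convex. Then there is $(u,v)\in K_Y^*\times K_Z^*$, $(u,v)\neq(0,0)$, such that $v(z_0)=0$ and*

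$$u(y)+v(z)\ge0\qquad\text{for all }(d,(y,z))\in T.$$

**Proof.** a) We show that $C$ does not meet $-\operatorname{int}K$. Weak minimality gives

$$\big(H(M)+K-(y_0,0)\big)\cap(-\operatorname{int}K)=\emptyset,\tag{4}$$

since a common point would yield $x\in M$, $y\in F(x)$ and $z\in G(x)$ with $y-y_0\in-\operatorname{int}K_Y$ and $z\in-K_Z$.

Suppose that $C$ meets $-\operatorname{int}K$. Absorbing the summand from $K$, we get $e+sa\in-\operatorname{int}K$, where $s\in\mathbb R$ and $e=\lambda(h-w_0)$ with $\lambda\ge0$, $h\in H(x)$, $x\in M$. By pseudoconvexity $(\lambda(x-x_0),e)\in T$, so we may take $t_n$ and $e_n$ as in (2). For large $n$ we have $e_n+sa\in-\operatorname{int}K$ and $st_n\le1$. Then

$$(w_0+t_ne_n)-(y_0,0)=t_n(e_n+sa)+(1-st_n)a\ \in\ -\operatorname{int}K-K\subset-\operatorname{int}K,$$

which contradicts (4).

b) By a), the closed convex cone $\operatorname{cl}C$ misses the nonempty open set $-\operatorname{int}K$. Hence some nonzero $(u,v)\in Y^*\times Z^*$ is nonnegative on $\operatorname{cl}C$. From $K\subset C$ we get $u\in K_Y^*$ and $v\in K_Z^*$. From $\pm a\in C$ we get $v(z_0)=0$. The inequality on $T$ follows from (3). □

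**Corollary 3.2 (the corrected rule).** *Let $(x_0,y_0)$ be a weak minimizer of (1), and assume (A1) and (A3). Then (R) holds if $H-(y_0,\theta z_0)$ is generalized $K$-convexlike for some $\theta\in\mathbb R$. In particular, it holds in each of the following cases:*

*a) $H-w_0$ is generalized $K$-convexlike;*

*b) $y_0=0$ and (A2) holds.*

**Proof.** Proposition 2.3 allows us to apply Theorem 3.1, and the graph of $DH(x_0,w_0)$ lies in $T$. Case a) is $\theta=1$ and case b) is $\theta=0$. □

Hypothesis (A4) has not been used. It is a real restriction: it fails whenever $X$ is infinite-dimensional and $x_0$ is an interior point of $M$, since then $L=X$.

The two remarks below relate the result to earlier work and are not needed for its proof.

**Remark 3.3.** In [RA], hypotheses (A2) and (A4) serve only to establish the convexity of

$$S=\operatorname{cone}\{DH(x_0,w_0)(x-x_0):x\in M\}+K.$$

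Under (A1) and (A3) we have $H(x)-w_0\subset DH(x_0,w_0)(x-x_0)+K$ for $x\in M$, and so $C\subset S+\mathbb Ra$. Conversely, $S+\mathbb Ra\subset\operatorname{cl}C$ by (3), because $\operatorname{cl}C$ is a cone stable under addition of $K+\mathbb Ra$. Thus $\operatorname{cl}C=\operatorname{cl}(S+\mathbb Ra)$ is convex whenever $S$ is. Theorem 3.1 therefore covers every case in which the separation argument of [RA] applies.

**Remark 3.4.** For $\theta=0$, pseudoconvexity can be dropped as well. By (4), the convex cone $C_0=\operatorname{cone}(H(M)-(y_0,0))+K$ misses $-\operatorname{int}K$, so some nonzero continuous linear functional is nonnegative on it. This functional vanishes at $a$, since $\pm a\in C_0$. It is therefore nonnegative on $C=C_0+\mathbb Ra$, and we conclude as in part b) above. This is the usual argument behind the theorems of the alternative cited in Section 1, and we claim no novelty for it.

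We finish by showing that (A1)–(A4) and weak minimality do not imply (R).

**Example 3.5.** Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $K_Y=\mathbb R^2_+$ and $K_Z=\mathbb R_+$. Take any $y_0\in\mathbb R^2\setminus\{0\}$, and a linear functional $\ell$ on $\mathbb R^2$ with $\ell(y_0)=-1$. Put

$$p(x)=\begin{cases}|x|\,(1,-3)&\text{if }x\ge0,\\ |x|\,(-3,1)&\text{if }x\le0,\end{cases}\qquad F(x)=\{y_0+p(x)\},\qquad G(x)=\{\ell(y_0+p(x))\}.$$

Let $M=[-\varepsilon,\varepsilon]$, with $\varepsilon>0$ so small that the values of $G$ on $M$ are negative. Let $x_0=0$ and $z_0=-1$. Every point of $M$ is feasible, and $p(x)$ has a positive coordinate when $x\ne0$. Hence $(0,y_0)$ is a weak minimizer under either reading of Definition 1.1.

The map $q(x)=(p(x),\ell(p(x)))$ is continuous and positively homogeneous on $\mathbb R$, so its epigraph is a closed cone. The set $\operatorname{epi}(H)-(0,w_0)$ is the part of this cone with $|x|\le\varepsilon$. Consequently $T=\operatorname{epi}(q)$. This gives (A1), and also (A3) with $DH(0,w_0)=q$.

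Condition (A4) holds because $L=\mathbb R$, and because $(x,0)\in T$ forces $p(x)\in-K_Y$, that is, $x=0$.

To check (A2), observe that $H(M)$ is connected and lies in the half-plane $\{(y,z):z=\ell(y)<0\}$. The map $(y,z)\mapsto(y,z)/|z|$ sends it onto a connected subset of the line $\{(y,-1):\ell(y)=-1\}$, hence onto an interval. The set $\operatorname{cone}(H(M))$ is the cone generated by this interval. It is therefore convex, and so is its sum with $K$.

Suppose now that $(u,v)$ is as in (R). From $v(-1)=0$ we obtain $v=0$. Adding the inequalities for $x=\varepsilon$ and $x=-\varepsilon$ gives

$$0\le u\big(p(\varepsilon)+p(-\varepsilon)\big)=-2\varepsilon\,u(1,1).$$

Since $u$ is nonnegative on $\mathbb R^2_+$, this forces $u=0$, a contradiction.

Thus, for $Y=\mathbb R^2$ with its usual order, $y_0=0$ is the only value of $y_0$ at which the printed theorem holds for all data.

## REFERENCES

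ALONSO, M. and L. RODRÍGUEZ-MARÍN (2008): "Optimality conditions for a nonconvex set-valued optimization problem", **Computers and Mathematics with Applications**, 56, 82-89.

AUBIN, J.P. and H. FRANKOWSKA (1990): "Set-Valued Analysis", Birkhäuser, Boston.

CORLEY, H.W. (1987): "Existence and Lagrangian duality for maximizations of set-valued functions", **Journal of Optimization Theory and Applications**, 54, 489-501.

CORLEY, H.W. (1988): "Optimality conditions for maximizations of set-valued functions", **Journal of Optimization Theory and Applications**, 58, 1-10.

GÖTZ, A. and J. JAHN (2000): "The Lagrange multiplier rule in set-valued optimization", **SIAM Journal on Optimization**, 10(2), 331-344.

JAHN, J. and R. RAUH (1997): "Contingent epiderivatives and set-valued optimization", **Mathematical Methods of Operations Research**, 46, 193-211.

[RA] RODRÍGUEZ-MARÍN, L. and M. ALONSO: "Pseudoconvexity in set-valued optimization", Universidad Nacional de Educación a Distancia, Madrid.

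SCHRAGE, C. (2016): "Remarks on Lagrange multiplier rules in set valued optimization", arXiv:1612.00255.

XIAO, Z. (2019): "Generalized Karush-Kuhn-Tucker conditions in variational and set-valued analysis", arXiv:1912.05173.

YANG, X.M., D. LI and S.Y. WANG (2001): "Near-subconvexlikeness in vector optimization with set-valued functions", **Journal of Optimization Theory and Applications**, 110, 413-427.

YANG, X.M., X.Q. YANG and G.Y. CHEN (2000): "Theorems of the alternative and optimization with set-valued maps", **Journal of Optimization Theory and Applications**, 107, 627-640.
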